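\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\con}{\mathtt{con}}
\newcommand{\tp}{\mathtt{tp}}
\DeclareMathOperator*{\mean}{mean}

\title{Sound Monotonic Rules for Mean Aggregation\\ Graph Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sound logical rules can explain what a graph neural network (GNN) predicts on a knowledge graph.
Morris and Horrocks showed that, for GNNs with mean aggregation and non-negative weights, every sound rule of the description logic ELUQ is subsumed by finitely many sound rules that only test which labels and which kinds of outgoing edge a node has.
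We give a short, self-contained proof, consisting of one dataset construction and one induction over the layers.
It uses neither the syntax of the rule nor the signs of the weights.
The theorem therefore holds for all monotonic rules, and for all mean-GNNs with continuous layers and a non-strict threshold.
We also shorten the proof of their theorem on explaining individual predictions.
\end{abstract}

\section{Introduction}

A graph neural network (GNN) that completes a knowledge graph gives no reasons for the facts it adds.
Logical rules can supply such reasons, provided that they are \emph{sound}: whatever a rule derives, on any input, the network must also predict.
Tena Cucala et al.\ \cite{tc22,tc23} extract sound Datalog rules from GNNs with non-negative weights that aggregate by max or sum.
Morris et al.\ \cite{mtch} find that sum-GNNs trained without this restriction often admit no such rules.
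These works belong to a wider study of GNNs through logic, begun by Barcel\'o et al.\ \cite{barcelo} and surveyed by Kuusisto and Lutz \cite{kl}.

Mean aggregation behaves differently, because a new edge can lower an average.
Morris and Horrocks \cite[Theorem~3]{mh} prove that, for mean-GNNs with non-negative weights (MAGNNs), the sound rules of the description logic ELUQ collapse.
Each one is subsumed by sound rules that neither count the successors of a node nor inspect them.
Their proof rewrites the rule one quantifier at a time, and justifies each step by combining the non-negativity of the weights with a limit argument.
We know of no other proof, and the recent survey \cite{kl} also states the result for non-negative weights.

\paragraph{Our Contribution}
We prove the theorem without rewriting the rule and without any monotonicity of the network.
Suppose that the rule fires at a node $a$, and that a node $e$ has all the labels and all the kinds of outgoing edge that $a$ has.
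Give $a$ the labels of $e$ and many copies of the successors of $e$.
The rule still fires at $a$, so the network still accepts $a$.
The output at $a$ tends to the output at $e$, so the network accepts $e$.

The use of a limit is already present in \cite{mh}, and the idea of outweighing one graph by many copies of another is used by Sch\"onherr and Lutz \cite{sl}.
What is new here is that one application of this idea, at a single node, replaces the whole rewriting argument.
It also removes two hypotheses: the weights may be negative, and the rule may be any monotonic rule.

\section{Background}

\paragraph{Datasets}
We work in the setting of \cite{mh}, over finitely many unary and binary predicates, of which $\delta$ are unary.
Datasets are finite sets of facts $A(c)$ and $P(c,d)$, with constants drawn from an infinite supply.
We write $\con(D)$ for the constants occurring in $D$, and $N_P(D,c)=\{d \mid P(c,d)\in D\}$ for the $P$-successors of $c$.

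\paragraph{Rules}
A rule $r: C\sqsubseteq A$ consists of a unary predicate $A$, its head, and a first-order formula $C$ with one free variable, its body.
It derives the facts
\[
T_r(D)=\{A(c)\mid c\in\con(D),\ (D,c)\models C\}.
\]
For a set $R$ of rules, $T_R(D)=\bigcup_{r\in R}T_r(D)$.
We call $r$ \emph{monotonic} if $D\subseteq D'$ implies $T_r(D)\subseteq T_r(D')$.
The bodies of ELUQ rules are the concepts
\[
C ::= \top \mid A \mid C\sqcap C \mid C\sqcup C \mid {\geq_n}P.C \qquad (n\geq 1).
\]
Here $\sqcap$ and $\sqcup$ are conjunction and disjunction, ${\geq_n}P.C$ says that at least $n$ of the $P$-successors satisfy $C$, and $\exists P.C$ stands for ${\geq_1}P.C$.
Adding facts cannot falsify $\top$ or $A$, and each constructor preserves this property, so ELUQ rules are monotonic.

\paragraph{Graph Neural Networks}
A \emph{mean-GNN} $\M$ is given by continuous functions $f_1,\dots,f_L$ between finite-dimensional real spaces and a threshold $t\in\mathbb{R}$.
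It assigns vectors $\h_0(D,c),\dots,\h_L(D,c)$ to each $c\in\con(D)$.
The vector $\h_0(D,c)\in\{0,1\}^\delta$ indicates which unary predicates hold at $c$, and
\begin{equation}\label{eq:update}
\h_\ell(D,c)=f_\ell\Bigl(\h_{\ell-1}(D,c),\ \bigl(\mean_{d\in N_P(D,c)}\h_{\ell-1}(D,d)\bigr)_{P}\Bigr),
\end{equation}
where $P$ ranges over the binary predicates and an empty mean is $\mathbf{0}$.
The last vector again has one entry per unary predicate, and the predictions of $\M$ are
\[
T_\M(D)=\{A(c)\mid c\in\con(D),\ \h_L(D,c)[A]\geq t\}.
\]
This is the canonical transformation of \cite{mh,tc23}, written directly on datasets.
A \emph{MAGNN} is the special case
\[
f_\ell\bigl(\mathbf{x},(\mathbf{y}_P)_P\bigr)=\sigma_\ell\Bigl(\mathbf{b}_\ell+\mathbf{A}_\ell\mathbf{x}+\sum_P\mathbf{B}^P_\ell\mathbf{y}_P\Bigr),
\]
where the matrices have non-negative entries and $\sigma_\ell:\mathbb{R}\to[0,\infty)$ is continuous, non-decreasing, and applied entrywise.

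\paragraph{Soundness and Subsumption}
A rule $r$ is \emph{sound} for $\M$ when $T_r(D)\subseteq T_\M(D)$ for all $D$.
It is \emph{subsumed} by $R$ when $T_r(D)\subseteq T_R(D)$ for all $D$.

\section{Sound Rules and Explanations}

We first treat the collapse theorem, which is our main subject, and then the explanation theorem of \cite{mh}.
The two proofs are independent, and neither relies on a cited result.

\subsection{Which Monotonic Rules can be Sound for Mean-GNNs}

\begin{definition}
The \emph{basic concepts} are the unary predicates and the concepts $\exists P.\top$.
For $c\in\con(D)$, the \emph{type} $\tp(D,c)$ is the set of basic concepts that hold at $c$ in $D$.
\end{definition}

Theorem~3 of \cite{mh} is the case of the next theorem in which $\M$ is a MAGNN and $r$ is an ELUQ rule.

\begin{theorem}\label{thm:main}
If a monotonic rule $r$ with head $A$ is sound for a mean-GNN $\M$, then there is a finite set $R$ of rules such that:
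\begin{enumerate}
\item every rule in $R$ has the form $\exists P_1.\top\sqcap\dots\sqcap\exists P_j.\top\sqcap A_1\sqcap\dots\sqcap A_k\sqcap\top\sqsubseteq A$, with binary predicates $P_i$, unary predicates $A_i$, and $j,k\geq0$;
\item every rule in $R$ is sound for $\M$;
\item $R$ subsumes $r$.
\end{enumerate}
\end{theorem}

For example, suppose that $\M$ predicts $A$ at every node lying on a directed $P$-triangle.
This condition is monotonic, though not expressible in ELUQ, and it holds at a node of type $\{\exists P.\top\}$.
Hence $\M$ predicts $A$ at every node that has a $P$-successor.

\begin{proof}[Proof sketch]
Appendices~\ref{app:lemma} and~\ref{app:main} contain the complete proof.
The set $R$ has one rule for each type of a node at which $r$ fires.
If $r$ fires at $a$ in $D$ and $\tp(D,a)\subseteq\tp(E,e)$, we extend $D$ by $m$ copies of $E$, give $a$ the labels of $e$, and link $a$ to the successors of $e$ in every copy.
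\begin{center}
\begin{tikzpicture}
\node at (-3.6,0) {\textbf{Dataset $D_m$:}};
\draw[rounded corners] (-1.7,-0.6) rectangle (0.6,0.6);
\node at (-1.1,0) {$D$};
\node[circle,draw] (a) at (0,0) {$a$};
\node[draw,rounded corners,minimum width=1.4cm] (e1) at (3,0.7) {$E^1$};
\node at (3,0.1) {$\vdots$};
\node[draw,rounded corners,minimum width=1.4cm] (em) at (3,-0.7) {$E^m$};
\draw[->] (a) -- (e1);
\draw[->] (a) -- (em);
\end{tikzpicture}
\end{center}
As $m$ grows, the copies dominate each mean at $a$, so the output at $a$ converges to the output at $e$.
Since $r$ fires at $a$ in every $D_m$, the $A$-entry of this limit is at least $t$.
\end{proof}

\paragraph{Reading the Rules off an ELUQ Concept}
Morris and Horrocks also obtain their rules explicitly from the syntax of $r$.
The theorem does not need this, but it is easily recovered.
For an ELUQ concept $C$, let $C^\flat$ result from replacing each outermost ${\geq_n}P.C'$ by $\exists P.\top$.

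\begin{proposition}\label{prop:flat}
An ELUQ rule $C\sqsubseteq A$ is subsumed by $C^\flat\sqsubseteq A$.
If the former is sound for a mean-GNN, then so is the latter.
\end{proposition}

The proof is in Appendix~\ref{app:flat}.
One may thus take for $R$ one rule per disjunct of the disjunctive normal form of $C^\flat$.
For instance, ${\geq_2}P.(\exists Q.A_1)\sqcap(A_2\sqcup\exists Q.A_3)\sqsubseteq A$ yields $\exists P.\top\sqcap A_2\sqsubseteq A$ and $\exists P.\top\sqcap\exists Q.\top\sqsubseteq A$.

\subsection{Explaining Individual Predictions}

The explanations of \cite{mh} use two further constructors.
The concept $\exists_nP.(C_1,\dots,C_n)$ asks for distinct $P$-successors $c_1,\dots,c_n$ with $c_i$ satisfying $C_i$, and ${\leq_n}P.\top$ allows at most $n$ $P$-successors.

\begin{definition}[{\cite[Definition~5]{mh}}]
Fix a dataset $D$ and let $c\in\con(D)$.
The concept $C^c_0$ is the conjunction of $\top$ and the unary predicates that hold at $c$.
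For $\ell\geq1$, the concept $C^c_\ell$ is the conjunction of $C^c_0$ and, for every $P$ such that $N_P(D,c)=\{c_1,\dots,c_n\}$ has size $n\geq1$,
\[
\exists_nP.(C^{c_1}_{\ell-1},\dots,C^{c_n}_{\ell-1})\sqcap{\leq_n}P.\top.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~6]{mh}}]\label{thm:explain}
If $\M$ is an $L$-layer MAGNN and $A(a)\in T_\M(D)$, then $C^a_L\sqsubseteq A$ derives $A(a)$ on $D$ and is sound for $\M$.
\end{theorem}

The proof in Appendix~\ref{app:explain} uses the same layer-by-layer inequality as \cite{mh}.
Stating it for every node that satisfies $C^c_\ell$ makes their auxiliary neighbourhood dataset, map between constants, and assignment of levels unnecessary.

\section{Discussion}

\paragraph{Our Contribution}
The original proof of the collapse theorem \cite[Appendix~A.2]{mh} splits the body into disjuncts and builds a chain of rules for each.
For every link of a chain, it assumes a counterexample, uses non-negativity to make one successor an unlabelled leaf, adds witnesses for the removed subconcept, and pads with $m$ unlabelled leaves.
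The convergence of the network on the padded datasets is stated without a detailed proof.
When the other conjuncts require successors along the same predicate, the padding dilutes those too, which calls for a further comparison.

We pad with copies of the target dataset instead.
The limit is then exactly the output we want, so there is nothing to normalise and no vectors to compare, and all predicates and quantifiers are handled at once.
Only the convergence remains, and Lemma~\ref{lem:imitate} proves it in full.

\paragraph{Mean-GNN Theory}
The closest technique is that of Sch\"onherr and Lutz \cite[Lemmas~6 and~9]{sl}.
They show that if every vertex of a graph is copied many times, then adding a bounded number of successors to vertices that already have one barely changes the values of a continuous mean-GNN.
Together with unravellings and Ehrenfeucht--Fra\"iss\'e games, this lets them characterise the networks that are definable in monadic second-order logic.
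Lemma~\ref{lem:imitate} is an elementary instance of their idea, in which the copies are left undisturbed and no uniform estimate is needed.

\paragraph{Monotonic Rules}
Describing a property by the finitely many types that realise it is a standard device in modal logic; see \cite[Section~4.1]{kl}.
For one binary predicate, Wa{\l}\k{e}ga and Cuenca Grau \cite{wcg} show that a graded modal formula preserved under injective homomorphisms is equivalent to an existential-positive one.
This bears on the question in \cite{mh} of whether ELUQ exhausts the monotonic part of the description logic ALCQ.
Theorem~\ref{thm:main} needs no such preservation theorem, since it applies to monotonic rules directly.

\paragraph{Limitations}
As noted in \cite{mh}, continuity and the non-strict threshold matter.
Let $x$ be the fraction of $P$-successors that satisfy $A$, with $x=0$ if there are none.
One layer can test $x>0$ if it may use either a strict threshold or a step activation, and $\exists P.A\sqsubseteq A$ is then sound.
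But $a$ has the same type in $\{P(a,b),A(b)\}$, where it is accepted, as in $\{P(a,b)\}$, where it is rejected, so the conclusion of Theorem~\ref{thm:main} fails.

Also, the soundness test of \cite[Proposition~4]{mh}, which evaluates a MAGNN on a single dataset, does not extend to negative weights.
The network with output $\mathrm{ReLU}(1-x)$ and threshold $1$ predicts $A(a)$ on their test dataset $\{P(a,b)\}$ for the rule $\exists P.\top\sqsubseteq A$, but not on $\{P(a,b),A(b)\}$.

\begin{thebibliography}{9}

\bibitem{barcelo}
P.~Barcel\'o, E.~V. Kostylev, M.~Monet, J.~P\'erez, J.~L. Reutter, and J.~P. Silva.
The logical expressiveness of graph neural networks.
In \emph{ICLR}, 2020.

\bibitem{kl}
A.~Kuusisto and C.~Lutz.
Where modal logic meets machine learning: Graph neural networks.
arXiv:2612.02011, 2026.

\bibitem{mh}
M.~Morris and I.~Horrocks.
Sound logical explanations for mean aggregation graph neural networks.
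In \emph{NeurIPS}, 2025. arXiv:2511.11593.

\bibitem{mtch}
M.~Morris, D.~J. Tena Cucala, B.~Cuenca Grau, and I.~Horrocks.
Relational graph convolutional networks do not learn sound rules.
In \emph{KR}, 2024. arXiv:2408.10261.

\bibitem{sl}
M.~Sch\"onherr and C.~Lutz.
Logical characterizations of GNNs with mean aggregation.
arXiv:2507.18145, 2025.

\bibitem{tc22}
D.~J. Tena Cucala, B.~Cuenca Grau, E.~V. Kostylev, and B.~Motik.
Explainable GNN-based models over knowledge graphs.
In \emph{ICLR}, 2022.

\bibitem{tc23}
D.~J. Tena Cucala, B.~Cuenca Grau, B.~Motik, and E.~V. Kostylev.
On the correspondence between monotonic max-sum GNNs and Datalog.
In \emph{KR}, 2023.

\bibitem{wcg}
P.~A. Wa{\l}\k{e}ga and B.~Cuenca Grau.
Preservation theorems for unravelling-invariant classes: A uniform approach for modal logics and graph neural networks.
arXiv:2602.01856, 2026.

\end{thebibliography}

\appendix
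\section{Proofs}

\subsection{Lemma~\ref{lem:imitate}}\label{app:lemma}

\begin{lemma}\label{lem:imitate}
Let $\M$ be a mean-GNN.
If $\tp(D,a)\subseteq\tp(E,e)$, then there are datasets $D_1,D_2,\dots$, each containing $D$, such that $\h_L(D_m,a)\to\h_L(E,e)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Take copies $E^1,E^2,\dots$ of $E$ on pairwise disjoint sets of constants outside $\con(D)$, and write $u^i$ for the copy of $u$ in $E^i$.
Put
\[
D_m=D\cup E^1\cup\dots\cup E^m\cup\{A(a)\mid A(e)\in E\}\cup\{P(a,u^i)\mid P(e,u)\in E,\ 1\leq i\leq m\}.
\]
The constants of a copy receive no new labels or successors, so $\h_\ell(D_m,u^i)=\h_\ell(E,u)$ for all $\ell$ and $i\leq m$.
We show by induction on $\ell$ that
\begin{center}
$\h_\ell(D_m,c)$ converges for every $c\in\con(D)$, and for $c=a$ the limit is $\h_\ell(E,e)$.
\end{center}

\noindent\textbf{Base Case.}
The labels of $c$ in $D_m$ do not depend on $m$.
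Those of $a$ are exactly those of $e$, by the inclusion of types.

\medskip\noindent\textbf{Inductive Step.}
Since $f_\ell$ is continuous, it suffices to take limits of its arguments in \eqref{eq:update}.
The induction hypothesis covers the first argument, so consider the mean for a predicate $P$.
For $c\neq a$, it is taken over the fixed set $N_P(D,c)\subseteq\con(D)$, and so it converges.
Let $c=a$.
If $N_P(E,e)$ is empty, then so is $N_P(D_m,a)$, by the inclusion of types, and the means at $a$ and $e$ are both $\mathbf{0}$.
Otherwise the mean at $a$ is
\[
\frac{\sum_{d\in N_P(D,a)}\h_{\ell-1}(D_m,d)\;+\;m\sum_{u\in N_P(E,e)}\h_{\ell-1}(E,u)}{|N_P(D,a)|\;+\;m\,|N_P(E,e)|}.
\]
The first sum converges by the induction hypothesis, so the fraction tends to the mean at $e$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For every $D$ and $a$ with $A(a)\in T_r(D)$, put into $R$ the rule $r_{D,a}$ whose head is $A$ and whose body is the conjunction of $\tp(D,a)$ and $\top$.
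These rules have the required form, and $R$ is finite because there are finitely many types.
As $r_{D,a}$ derives $A(a)$ on $D$, the set $R$ subsumes $r$.

For soundness, suppose that $r_{D,a}\in R$ derives $A(e)$ on a dataset $E$.
This means that $\tp(D,a)\subseteq\tp(E,e)$, so let $D_m\supseteq D$ be as in Lemma~\ref{lem:imitate}.
Since $r$ is monotonic and sound,
\[
A(a)\in T_r(D)\subseteq T_r(D_m)\subseteq T_\M(D_m).
\]
Thus $\h_L(D_m,a)[A]\geq t$ for all $m$.
In the limit $\h_L(E,e)[A]\geq t$, that is, $A(e)\in T_\M(E)$.
\end{proof}

\subsection{Proposition~\ref{prop:flat}}\label{app:flat}

\begin{proof}
Subsumption holds because ${\geq_n}P.C'$ implies $\exists P.\top$.
Now let $C\sqsubseteq A$ be sound for $\M$, and let $(E,e)\models C^\flat$.
Choose $N\geq1$ at least as large as every number in $C$, let $K$ consist of all facts over $N$ fresh constants, and put
\[
D=E\cup K\cup\{P(e,k)\mid \exists P.\top\in\tp(E,e),\ k\in\con(K)\}.
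\]
By structural induction, every subconcept of $C$ holds in $D$ at every constant of $K$.
So a subconcept ${\geq_n}P.C'$ holds at $e$ in $D$ whenever $\exists P.\top$ holds at $e$ in $E$, and hence $(D,e)\models C$.
By Theorem~\ref{thm:main}, some sound rule whose body is a conjunction of basic concepts and $\top$ derives $A(e)$ on $D$.
Since $\tp(D,e)=\tp(E,e)$, it also derives $A(e)$ on $E$, which gives $A(e)\in T_\M(E)$.
\end{proof}

\subsection{Theorem~\ref{thm:explain}}\label{app:explain}

\begin{proof}
Induction on $\ell$ gives $(D,c)\models C^c_\ell$, with the successors of $c$ as witnesses, so the rule derives $A(a)$ on $D$.
For soundness, we show by induction on $k\leq L$ that, for all $\ell\geq k$, $c$, $E$ and $e$,
\[
(E,e)\models C^c_\ell\quad\text{implies}\quad \h_k(D,c)\leq\h_k(E,e)\ \text{ entrywise}.
\]

\noindent\textbf{Base Case.}
The conjunct $C^c_0$ gives $e$ all the labels of $c$.

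\medskip\noindent\textbf{Inductive Step.}
In a MAGNN, $f_k$ is non-decreasing in every entry, so it suffices to compare its arguments.
The induction hypothesis covers the first.
If $N_P(D,c)$ is empty, the $P$-mean at $c$ is $\mathbf{0}$, while that at $e$ is non-negative.
Otherwise, list the $P$-successors of $c$ as $c_1,\dots,c_n$.
Then $e$ has exactly $n$ $P$-successors, and they can be listed as $e_1,\dots,e_n$ with $(E,e_i)\models C^{c_i}_{\ell-1}$.
The induction hypothesis compares the two means term by term.

\medskip\noindent\textbf{Conclusion.}
If $(E,e)\models C^a_L$, then $\h_L(E,e)[A]\geq\h_L(D,a)[A]\geq t$, so $A(e)\in T_\M(E)$.
\end{proof}

\end{document}
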